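# Tight Regret Bounds for Adversarial Bandits with Late-Arriving Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial $K$-armed bandits with time-varying, strongly observable feedback graphs, where the observed losses arrive at once but each graph is disclosed $D$ rounds late. For $D=1$, Luo et al. (2023) obtain high-probability regret $\tilde O(\sqrt{\alpha T})$ over $T$ rounds, where $\alpha$ bounds the independence numbers. We determine how far this guarantee extends.

An adversary that needs $H$ rounds to react to the learner can force regret $\Omega(\sqrt{DT/H}+D)$ when $K\ge 2D$, even on undirected graphs with all self-loops and $\alpha\le2$. On directed graphs that may omit self-loops, an oblivious adversary already forces $\Omega(\sqrt{DT})$ with $\alpha=1$. One algorithm matches both bounds with high probability, so the two minimax rates are $\tilde\Theta(\sqrt{(\alpha+D/H)T}+D)$ and $\tilde\Theta(\sqrt{(\alpha+D)T})$. We also show that at $D=1$, with $K\ge\sqrt{\alpha T}$, the rate $\sqrt{\alpha T}$ cannot be improved even if the best action has zero loss.

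**Keywords:** feedback graphs, delayed information, adaptive adversaries, regret lower bounds

## 1 Introduction

This paper concerns adversarial bandits with graph feedback (Mannor and Shamir, 2011). In each of $T$ rounds, a learner plays one of $K$ actions, while an adversary sets the losses and a directed graph on the actions. The learner sees the losses of the out-neighbors of her action. Complete graphs give prediction with expert advice, and graphs with nothing but self-loops give the multi-armed bandit.

Luo et al. (2023) proved a high-probability regret bound of $\tilde O(\sqrt{\sum_t\alpha_t}+\max_t\alpha_t)$ for strongly observable graphs with independence numbers $\alpha_t$. Their theorem allows an adaptive adversary, nodes without self-loops, and exponentially many actions. However, it needs each graph at the end of its own round, because the importance weights depend on edges that the learner did not use.

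Some such assumption is necessary. Cohen et al. (2016) showed that if the graphs are never disclosed, the regret can be $\Omega(\sqrt{KT})$ when all self-loops are present, and linear otherwise.

We determine what happens between these extremes. The observed losses are still immediate, but each graph arrives after $D$ rounds. The answer depends on a second parameter: the number of rounds $H$ that the adversary needs to react to the learner. Our contributions are as follows (see also Table 1).

- In Section 3, we prove a lower bound of $\Omega(\sqrt{DT/H}+D)$ for self-aware undirected graphs. For general strongly observable graphs, we prove $\Omega(\sqrt{DT})$ for every $H$. Adaptivity and missing self-loops, which cost at most logarithmic factors at $D=1$, can therefore each cost a polynomial factor. We also rule out small-loss bounds without $\mathrm{poly}(K)$ dependence at $D=1$. This answers the time-varying version of an open question of Luo et al. (2023).
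- In Section 4, we give an algorithm that matches the delay lower bounds with high probability. At $D=1$ it recovers the bound of Luo et al. without the term $\max_t\alpha_t$. On self-aware graphs, it can be run without knowing $H$ or the $\alpha_t$.

**Table 1.** Regret with independence numbers at most $\alpha$, where $2\le\alpha\le\min\{K,T\}$. The first two entries of the last column assume $K\ge2D$.

| Graph type | $D=1$ (Luo et al., 2023) | $D=T$ (Cohen et al., 2016) | This work, $1\le D\le T$ |
|---|---|---|---|
| Self-aware | $\tilde O(\sqrt{\alpha T})$ | $\Omega(\sqrt{KT})$ if $T\ge K^2$, $\alpha\geq 9$ | $\tilde\Theta(\sqrt{(\alpha+D/H)T}+D)$ |
| Undirected | $\tilde O(\sqrt{\alpha T})$ | N/A | $\tilde\Theta(\sqrt{(\alpha+D/H)T}+D)$ |
| General | $\tilde O(\sqrt{\alpha T})$ | $\Omega(T)$ | $\tilde\Theta(\sqrt{(\alpha+D)T})$ |

Up to logarithmic factors, the rate $\sqrt{\alpha T}$ thus survives in full generality exactly when $D\le\alpha$. On self-aware or undirected graphs with many actions, it survives exactly when $D\le\min\{\alpha H,\sqrt{\alpha T}\}$.

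**Techniques.** We construct random graphs in which every side observation is a fair coin, although every loss has a constant bias. The adversary reuses each bias about $D/H$ times and erases it as soon as the learner plays the action that carries it. The best action profits from these persistent biases, while the learner cannot. For the upper bound, the cost of using stale weights is a variance term. We cancel it by betting on the better of two sampled actions, and we replace the pair before the adversary can react.

**Related Works.** The closest lower bounds are those of Cohen et al. (2016). The idea of correlating edges with losses is theirs, and our construction without self-loops extends their two-action example.

When *all* feedback is delayed, the minimax regret is of order $\sqrt{DT\log K}$ for experts (Weinberger and Ordentlich, 2002) and $\tilde\Theta(\sqrt{(K+D)T})$ for bandits (Cesa-Bianchi et al., 2016). György and Joulani (2021) give high-probability bounds. We borrow from this line the device of repeating a random loss during the delay. Its lower bounds do not apply here, since our learner sees losses immediately. Adversaries with a reaction time also appear in coding theory (Dey et al., 2010).

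Our algorithm uses implicit exploration (Kocák et al., 2014; Neu, 2015). It combines the pessimism of Luo et al. (2023) toward a heavy node without a self-loop with the estimator of Zimmert and Lattimore (2019) and Eldowa et al. (2023). Bhaskara et al. (2023) showed that taking the better of two samples cancels a stability term. In their model an oracle compares the samples before play, whereas we must learn the comparison by playing them.

Small-loss bounds are known in expectation for contextual bandits (Allen-Zhu et al., 2018) and for every fixed strongly observable graph (Zhang et al., 2026). In both cases the learner knows the graph before she acts.

## 2 Problem Setup and Notations

Let $K,T\ge2$. In round $t$, the adversary picks $\ell_t\in[0,1]^K$ and a directed graph $G_t$ on $[K]$, and the learner picks $i_t\in[K]$. Let $N_t^{\rm in}(j)$ be the set of nodes with an edge to $j$. At the end of the round, the learner receives the *feedback*
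$$F_t=\{(j,\ell_{t,j}):i_t\in N_t^{\rm in}(j)\}.$$
Her regret is $\mathrm{Reg}=\sum_t\ell_{t,i_t}-L_\star$, where $L_\star=\min_i\sum_t\ell_{t,i}$.

**Graph Types.** Every graph in this paper is *strongly observable*: each node has a self-loop or receives an edge from every other node. A graph is *self-aware* if all nodes have self-loops, and *undirected* if its edge relation is symmetric. The independence number $\alpha_t$ is the largest size of a set in which no two distinct nodes are joined by an edge of $G_t$ in either direction.

**Delay and Lag.** The learner receives $G_t$ at the start of round $t+D$. Thus $D=0$ is the informed setting, $D=1$ is the uninformed setting, and $D=T$ hides the graphs entirely. We assume that $D$ is known and $1\le D\le T$.

The adversary has *lag* $H\ge1$ if $(\ell_t,G_t)$ is a function of $i_1,\dots,i_{t-H}$ and a private random seed. Lag $1$ is the usual adaptive adversary, and lag $T$ is the oblivious one. An adversary with lag $H$ also has every smaller lag.

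**Other Notations.** An adversary *forces regret* $R$ if every learner satisfies
$$\mathbb E[\mathrm{Reg}]\ge cR\qquad\text{and}\qquad\Pr[\mathrm{Reg}\ge cR]\ge c,$$
where $c>0$ is a universal constant. This rules out better bounds both in expectation and with high probability. The notation $O(\cdot)$ hides universal constants, and a tilde also hides factors logarithmic in $K$ and $T$.

## 3 Regret Lower Bounds for Late-Arriving Graphs

We first recall the construction of Cohen et al. (2016). They lower the mean loss of one action by $\varepsilon$ and hide its zero losses slightly more often, so that it looks ordinary from every other node. Their independence numbers are at most $9$ with high probability, in a regime where $\varepsilon=O(K^{-1/2})$. We need to hide a *constant* bias at every node, for every $K$.

We use three distributions over pairs $(G,y)$, where $y\in\{0,1\}^K$. All draws below are independent.

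- **Distribution $\mathcal U$.** Each node $j$ picks one of two sides uniformly. It takes $(y_j,w_j)=(1,1)$ with probability $3/7$, and $(0,3/4)$ otherwise. Each side is a clique with self-loops. Nodes $i,j$ on opposite sides are joined by an undirected edge with probability $2w_iw_j-1$.
- **Distribution $\mathcal L$.** Each node $j$ takes one of three types:
  - $(y_j,w_j)=(1,1)$ with a self-loop, with probability $2/5$;
  - $(y_j,w_j)=(0,1/2)$ with a self-loop, with probability $2/5$;
  - $(y_j,w_j)=(0,1)$ without a self-loop, with probability $1/5$.

  For each $i<j$, draw $\xi_{ij}$ uniformly from $[0,1]$. Include $i\to j$ if $\xi_{ij}\le w_j$, and include $j\to i$ if $\xi_{ij}\ge1-w_i$.
- **Distribution $\mathcal L^+$.** Draw from $\mathcal L$ and add all missing self-loops.

Given *signs* $\sigma\in\{\pm1\}^K$, set $\ell_j=y_j$ if $\sigma_j=1$, and $\ell_j=1-y_j$ otherwise.

**Lemma 1.** *Graphs from $\mathcal U$ are undirected and self-aware, with independence number at most $2$. Graphs from $\mathcal L$ and $\mathcal L^+$ are strongly observable, with independence number $1$. Moreover:*

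1. *$\mathbb E[\ell_j]=\frac12-\kappa\sigma_j$, where $\kappa=1/14$ for $\mathcal U$ and $\kappa=1/10$ otherwise.*
2. *Under $\mathcal U$ and $\mathcal L^+$, the law of the feedback from playing $i$ depends on $\sigma$ only through $\sigma_i$.*
3. *Under $\mathcal L$, this law does not depend on $\sigma$.*

**The adversary.** Fix $n$ disjoint *groups* of $m$ rounds each, with $nm\ge T/2$, such that any two rounds in a group are fewer than $D$ apart. Rounds outside the groups have zero losses and the complete graph with self-loops.

Draw $J$ uniformly from $[K]$. Given $J$, draw independent signs $\sigma_{g,j}$ with mean $\varepsilon\mathbf 1\{j=J\}$, one for each group $g$ and action $j$. Each round of group $g$ uses a new draw of $(G,y)$ together with the signs $\sigma_g$.

The *erasing* version makes one change. Once action $j$ has been played in group $g$, it receives a new fair sign in every later round of $g$.

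**Lemma 2.** *Consider either the erasing adversary with $\mathcal U$ or $\mathcal L^+$ and $\rho=m/K\le1/2$, or the non-erasing adversary with $\mathcal L$ and $\rho=1/K$. With $\varepsilon^2=\min\{1,\log(1/\rho)/(2n)\}$, it forces regret $\min\{T,\sqrt{mT\log(1/\rho)}\}$.*

The idea is that all information about $J$ is contained in $n$ signs, so the learner cannot reliably find $J$. Every other action has conditional mean loss $1/2$ at the moment she plays it. Appendix A contains the proofs of both lemmas. It remains to choose the groups.

**Theorem 3.** *Let $m$ be a positive integer with $m\le\max\{1,D/H\}$ and $m\le K/2$. An adversary with lag $H$ forces regret*
$$\min\Big\{T,\sqrt{mT\log(K/m)}\Big\}.$$
*Its graphs are self-aware. They can be chosen undirected with $\alpha_t\le2$, or directed with $\alpha_t=1$.*

*Proof.* Cut each residue class of $[T]$ modulo $H$ into runs of $m$ consecutive members, and discard the remainder. If $m=1$, nothing is discarded. If $m\ge2$, each class has at least $\lfloor T/H\rfloor\ge m$ members, so at least half of it is kept. A group spans $(m-1)H<D$ time steps. Its rounds are at least $H$ apart, so the erasing adversary has lag $H$. Apply Lemma 2. ∎

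**Directed graphs with missing self-loops.** Under $\mathcal L$, even playing an action reveals nothing about its sign. Erasing is then unnecessary, and the lag plays no role.

**Theorem 4.** *For every $K\ge2$, an oblivious adversary using strongly observable graphs with $\alpha_t=1$ forces regret $\min\{T,\sqrt{DT\log K}\}$.*

*Proof.* Take $\lfloor T/D\rfloor$ intervals of length $D$ as groups, and apply Lemma 2 to the non-erasing adversary. ∎

**An additive cost for every lag.** For $H\ge D$, the bound in Theorem 3 does not depend on the delay. The next theorem, proved in Appendix A.3, shows that a cost remains.

**Theorem 5.** *If $K\ge2D$, an oblivious adversary using either graph class of Theorem 3 forces regret $\min\{T,D\log K/\log(2D)\}$.*

**The first round of delay.** Luo et al. (2023) ask whether high-probability regret can scale with $L_\star$. For their time-varying uninformed setting, the following example rules this out unless $\mathrm{poly}(K)$ terms are allowed.

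**Proposition 6.** *Let $D=1$, $2\le\alpha\le\min\{K,T\}$ and $n=\min\{K,\lfloor\sqrt{\alpha T}\rfloor\}$. There is an oblivious adversary such that $L_\star=0$, every $G_t$ is a disjoint union of $\alpha$ cliques with self-loops, and every learner has $\Pr[\mathrm{Reg}\ge\lfloor n/2\rfloor]\ge1/4$.*

The proof is in Appendix A.4. The instance is a contextual bandit with $\alpha$ decisions and $K$ policies, in which the context is shown after the policy is chosen. If the context is shown first, expected regret $\tilde O(\alpha)$ is attainable whenever $L_\star=0$ (Allen-Zhu et al., 2018).

## 4 Matching High-Probability Regret Bounds

We may assume $H\le D$, by replacing $H$ with $\min\{H,D\}$. Let $m=\lceil D/H\rceil$. Divide time into *segments* of $H$ rounds and *blocks* of $m$ segments, where the last of each may be shorter. The block length $B=mH$ satisfies $D\le B<2D$.

> **Algorithm 1.** Input: $\eta\le1/(512D)$. Set $\gamma=2\eta$ and $\lambda=4\eta m$.
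>
> 1. At the start of block $b$, set $p_i\propto\exp(-\eta\sum_r\hat\ell_{r,i})$, where $r$ ranges over the rounds of blocks $b-2,b-4,\dots$. Use $p_t=p$ throughout the block.
> 2. At the start of each segment, draw $a,a'\sim p$ independently and reset the stake $x_t$ to $0$.
> 3. In round $t$, select one of three options: play a *fresh* sample from $p$ with probability $\frac12$, play $a$ with probability $\frac14+x_t$, or play $a'$ with probability $\frac14-x_t$.
> 4. If the segment continues, set $x_{t+1}=x_t+\lambda\hat\Delta_t$, where $\hat\Delta_t$ estimates $\Delta_t=\ell_{t,a'}-\ell_{t,a}$.
> 5. When $G_t$ arrives, compute $\hat\ell_t$.

Since $B\ge D$, all graphs needed in Step 1 have arrived. We now define the two estimators.

**The immediate estimator.** If $a=a'$, set $\hat\Delta_t=0$. Otherwise, give each member of the pair a *witness* in the pair that observes it.

- On self-aware graphs, each member is its own witness.
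- On undirected graphs, adjacent members witness each other. Nonadjacent members both have self-loops by strong observability, and they witness themselves. Playing either member shows which case holds.

Estimate a member's loss by $0$ unless the option of its witness is selected. In that case, use the observed loss divided by the probability of that option. Let $\hat\Delta_t$ be the estimate for $a'$ minus the estimate for $a$, which is unbiased for $\Delta_t$. Since $\lambda H=4\eta B\le1/64$, induction gives
$$|\hat\Delta_t|\le8,\qquad|x_t|\le1/8.$$
If $H=1$, Step 4 never runs, so the algorithm is defined for all strongly observable graphs. We then set $\hat\Delta_t=\Delta_t$ in the analysis.

**The delayed estimator.** Let $O_{t,i}$ indicate that round $t$ is fresh and $i_t\in N_t^{\rm in}(i)$. Its conditional mean is $W_{t,i}=\frac12\sum_{j\in N_t^{\rm in}(i)}p_{t,j}>0$. Call round $t$ *special* if some node $h$ without a self-loop has $p_{t,h}>1/2$. In an ordinary round, set
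$$z_t=0,\qquad\hat\ell_{t,i}=\frac{\ell_{t,i}O_{t,i}}{W_{t,i}+\gamma}.$$
In a special round, set
$$z_t=1-\ell_{t,h},\qquad\hat\ell_{t,h}=1,\qquad\hat\ell_{t,i}=\frac{\ell_{t,i}O_{t,i}}{W_{t,i}+\gamma}+\frac{z_tO_{t,h}}{W_{t,h}+\gamma}\quad(i\ne h).$$
In both cases, $\hat\ell_t$ estimates the shifted losses $\ell'_{t,i}=\ell_{t,i}+z_t\in[0,2]$.

**Theorem 7.** *Suppose the adversary has lag $H$. Suppose also that $H=1$, or all graphs are self-aware, or all graphs are undirected. For $\delta\in(0,1)$, let $\iota=\log(K/\delta)$. With probability at least $1-4\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le\frac{4\iota}{\eta}+200\eta\Big(\log(1/\eta)\sum_t\alpha_t+mT\Big).\tag{1}$$
*Given a bound $A\ge\sum_t\alpha_t$, the choice $\eta=\min\{1/(512D),\sqrt{\iota/(A\log T+mT)}\}$ yields*
$$\mathrm{Reg}=O\Big(\sqrt{(A\log T+mT)\,\iota}+D\iota\Big).$$

For the proof, split the regret against an action $i$ into three terms:
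$$\underbrace{\sum_t\big(\ell_{t,i_t}-\langle p_t,\ell_t\rangle\big)}_{\text{Term (a)}}+\underbrace{\sum_t\big(\langle p_t,\ell'_t\rangle-\hat\ell_{t,i}\big)}_{\text{Term (b)}}+\underbrace{\sum_t\big(\hat\ell_{t,i}-\ell'_{t,i}\big)}_{\text{Term (c)}}.$$
For a block or segment $I$, let $V(I)$ be the variance of $\sum_{t\in I}\ell_{t,j}$ when $j$ is drawn from that block's distribution $p$. The first lemma shows that these variances measure the cost of stale weights.

**Lemma 8.** *Against any adversary, with probability at least $1-2\delta$, all $i$ satisfy*
$$\text{Term (b)}\le\frac{2\iota}\eta+192\eta\log(1/\eta)\sum_t\alpha_t+2\eta\sum_{\text{blocks }b}V(b),\qquad\text{Term (c)}\le\frac\iota\eta.$$

The second lemma shows that the stakes earn this cost back.

**Lemma 9.** *Under the assumptions of Theorem 7, with probability at least $1-2\delta$,*
$$\text{Term (a)}\le\frac\iota\lambda+32\lambda T+\sqrt{8T\iota}-\frac\lambda2\sum_{\text{segments }s}V(s).$$

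Both lemmas are proved in Appendix B.

*Proof of Theorem 7.* By Cauchy–Schwarz, $V(b)\le m\sum_{s\subseteq b}V(s)$. Since $\lambda/2=2\eta m$, the variance terms in Lemmas 8 and 9 have a nonpositive sum. Adding the other terms and using $\sqrt{8T\iota}\le\iota/(2\eta)+4\eta T$ gives (1).

For the stated $\eta$, we claim that $\mathrm{Reg}\le204\iota/\eta$. This follows from (1) if $\eta\ge1/T$, and from $\mathrm{Reg}\le T$ otherwise. Substituting $\eta$ finishes the proof. ∎

**Corollary 10.** *Let $2\le\alpha\le\min\{K,T\}$ and $H\geq1$. Against adversaries with lag $H$ and $\alpha_t\le\alpha$, the minimax expected regret is*

- *$\tilde\Theta(\sqrt{(\alpha+D/H)T}+D)$ on self-aware graphs and on undirected graphs, provided $K\ge2D$;*
- *$\tilde\Theta(\sqrt{(\alpha+D)T})$ on general strongly observable graphs.*

*Proof.* For the upper bounds, apply Theorem 7 with $\delta=1/T$, using lag $\min\{H,D\}$ in the first case and lag $1$ in the second.

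A fixed union of $\alpha$ cliques simulates an $\alpha$-armed bandit. Its minimax expected regret against oblivious adversaries is at least $\frac1{20}\min\{T,\sqrt{\alpha T}\}$ (Auer et al., 2002, Theorem 5.1). The other lower bounds are Theorem 3 with $m=\max\{1,\lfloor D/H\rfloor\}$, Theorem 5, and Theorem 4. ∎

The delay terms also have the right dependence on $\log K$. At constant confidence, and whenever they are below $T$, the term $\sqrt{mT\log K}$ is optimal up to a constant for $K\ge m^2$, and $D\log K$ is optimal up to $O(\log(2D))$ for $K\ge2D$.

Finally, a doubling argument (Appendix B.3) removes the need to know $H$ and $A$.

**Corollary 11.** *On self-aware graphs, an algorithm that knows only $K,T,D,\delta$ has the following guarantee for every lag $H$. With probability at least $1-\delta$, and with $\iota=\log(4KT^2/\delta)$,*
$$\mathrm{Reg}=O\bigg(\sqrt{\Big(\log T\sum_t\alpha_t+\frac{DT}H\Big)\iota}+D\iota\log T\bigg).$$

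## 5 Conclusions and Open Problems

We have determined, up to logarithmic factors, how late the graphs may arrive in the theorem of Luo et al. (2023). On self-aware or undirected graphs, the long-horizon cost is governed by the ratio of the learner's delay to the adversary's lag. On general strongly observable graphs, a slow adversary is as harmful as a fast one.

Two questions remain open. The first concerns few actions. For self-aware graphs and $T\ge D^2$, our bounds and the standard bandit bound give the rate $\tilde\Theta(\sqrt{\min\{K,\alpha+D/H\}T})$ for all $K$. For $K<2D$ and shorter horizons, we do not know the correct additive term. The second concerns high-probability small-loss bounds for a *fixed* graph, which Luo et al. also ask for and which Proposition 6 does not address.

## References

- Z. Allen-Zhu, S. Bubeck, Y. Li. Make the minority great again: First-order regret bound for contextual bandits. ICML, 2018.
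- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015. arXiv:1502.07617.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. COLT, 2016.
- A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. ICML, 2016.
- B. Dey, S. Jaggi, M. Langberg, A. Sarwate. Coding against delayed adversaries. ISIT, 2010.
- K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. NeurIPS, 2023.
- A. György, P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. ICML, 2021.
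- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
- R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. Statistica Neerlandica, 1980.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
- H. Luo, H. Tong, M. Zhang, Y. Zhang. Improved high-probability regret for adversarial bandits with time-varying feedback graphs. ALT, 2023. arXiv:2210.01376.
- S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. EWRL, 2016.
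- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.
- M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
- J. Zimmert, T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.

## Appendix A. Omitted Details in Section 3

### A.1 Proof of Lemma 1

Under $\mathcal U$, the cross-edge probabilities lie in $[1/8,1]$, and two cliques cover the graph. Under $\mathcal L$, we have $w_i+w_j\ge1$, so every pair is joined in some direction. A node without a self-loop has weight $1$ and therefore receives an edge from every other node. This proves the claims about the graphs.

Item 1 holds because $\Pr[y_j=1]$ equals $3/7$ under $\mathcal U$ and $2/5$ otherwise.

The feedback from playing $i$ assigns each node an entry: $0$, $1$, or unseen. Under $\mathcal U$, condition on the side and weight of $i$. The entries of the nodes $j\ne i$ are then independent. Given $w_j$, node $j$ is seen with probability $\frac12+\frac12(2w_iw_j-1)=w_iw_j$. Hence
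$$\Pr[j\text{ seen},\,y_j=1]=\tfrac37w_i=\tfrac47\cdot\tfrac34w_i=\Pr[j\text{ seen},\,y_j=0].$$
Flipping $\sigma_j$ therefore leaves the law of entry $j$ unchanged. Entry $i$ is a function of $w_i$ and $\sigma_i$. This proves item 2 for $\mathcal U$.

Under $\mathcal L$, entry $j\ne i$ is determined by the type of $j$ and the uniform variable of the pair $\{i,j\}$. Entry $i$ is determined by the type of $i$. So all entries are independent. Every node, including $i$, is seen with $y_j=1$ with probability $2/5$, and is seen with $y_j=0$ with probability $2/5$. This proves item 3. Passing to $\mathcal L^+$ changes only entry $i$, which proves item 2 for $\mathcal L^+$. ∎

### A.2 Proof of Lemma 2

Let $r_t=\ell_{t,i_t}-\ell_{t,J}$ and $R=\sum_tr_t\le\mathrm{Reg}$. Only rounds in groups contribute to $R$. In the erasing version, call round $t$ *caught* if $J$ is played in some round $s\le t$ of its group. In the non-erasing version, call it caught if $i_t=J$.

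**Bounding the probability of being caught.** Let $\Pr_0$ denote the same experiment with $\varepsilon=0$. There $J$ is independent of the play, so $\Pr_0[t\text{ caught}]\le\rho$.

The play is the same function of the underlying random variables in both experiments. The density of $\Pr$ with respect to $\Pr_0$ is $\prod_g(1+\varepsilon\sigma_{g,J})$, whose second moment under $\Pr_0$ is $(1+\varepsilon^2)^n\le\rho^{-1/2}$. By Cauchy–Schwarz,
$$\Pr[t\text{ caught}]\le\rho^{1/4}\le2^{-1/4}<6/7.\tag{2}$$

**The conditional regret of one round.** Fix a round $t$ in group $g$. Let $\mathcal F_t$ be generated by $J$, the learner's seed, all of the adversary's draws for the other groups, and the feedback from earlier rounds of $g$. No graph of $g$ has arrived by round $t$. By induction over time, $\mathcal F_t$ therefore determines $i_1,\dots,i_t$ and all earlier losses outside $g$.

Consider the likelihood of the earlier feedback in $g$ as a function of $\sigma_g$. It has one factor for each earlier round $s$. By Lemma 1, that factor depends only on $\sigma_{g,i_s}$ in the erasing version, and it is constant in the other version. The prior on $\sigma_g$ given $J$ is a product distribution. Thus every sign that has not been erased retains its prior law given $\mathcal F_t$.

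Consequently, every $j\ne J$ has conditional mean loss $1/2$. Action $J$ has conditional mean loss $1/2$ if its sign has been erased, and $1/2-\kappa\varepsilon$ otherwise. Since $r_t=0$ when $i_t=J$, we obtain
$$\mathbb E[r_t\mid\mathcal F_t]=\kappa\varepsilon\,\mathbf 1\{t\text{ not caught}\}.$$
Together with (2), this gives $\mathbb E[R]\ge\kappa\varepsilon nm/7$.

**From expectation to probability.** Let $\zeta_t=r_t-\mathbb E[r_t\mid\mathcal F_t]$, so that $\mathbb E[\zeta_t^2]\le1$. If $s<t$ lie in different groups, then $\zeta_s$ is $\mathcal F_t$-measurable, and so $\mathbb E[\zeta_s\zeta_t]=0$. It follows that $\mathbb E[(\sum_t\zeta_t)^2]\le nm^2$. Since $n\varepsilon^2\ge(\log2)/2>1/3$,
$$\sqrt{\mathbb E[R^2]}\le\kappa\varepsilon nm+m\sqrt n\le2\varepsilon nm.$$
Let $q=\Pr[R\ge\mathbb E[R]/2]$. Cauchy–Schwarz gives $\mathbb E[R]\le\mathbb E[R]/2+\sqrt{q\,\mathbb E[R^2]}$, and hence $q\ge(\kappa/28)^2$. Finally, $nm\ge T/2$ implies
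$$\varepsilon nm\ge\tfrac12\min\big\{T,\sqrt{mT\log(1/\rho)}\big\}.\qquad∎$$

### A.3 Proof of Theorem 5

We use a product construction in the manner of Seldin and Lugosi (2016). Let
$$n=\min\{\lfloor T/D\rfloor,\lfloor\log K/\log(2D)\rfloor\}\ge1,$$
and fix a surjection $\phi:[K]\to[2D]^n$. Draw $\theta$ uniformly from $[2D]^n$, and choose $J$ with $\phi(J)=\theta$.

In the $g$-th interval of $D$ rounds, for $g\le n$, call $j$ *good* if $\phi(j)_g=\theta_g$. Give the good actions sign $+1$ and the others sign $-1$. Each round uses a new draw from $\mathcal U$ (or from $\mathcal L^+$). The remaining rounds have zero losses and the complete graph with self-loops.

Compare interval $g$ with a reference run in which all its signs are $-1$. The reference run is independent of $\theta_g$ and tries at most $D$ values of $\phi(\cdot)_g$. No graph of the interval arrives during it. By Lemma 1, the two runs can therefore be coupled to agree until a good action is played. So, with probability at least $1/2$, the learner plays no good action in the interval.

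Action $J$ is always good, so each of these rounds has expected regret at least $\kappa$ against $J$. The total regret $R$ against $J$ thus satisfies $\mathbb E[R]\ge\kappa nD$ and $R\le nD$. These imply $\Pr[R\ge\kappa nD/2]\ge\kappa/2$. Finally, $nD\ge\frac12\min\{T,D\log K/\log(2D)\}$. ∎

### A.4 Proof of Proposition 6

We redraw the informative actions every round, as Alon et al. (2015) do for uninformed weakly observable graphs. The resulting rate resembles that of realizable apple tasting (Helmbold et al., 2000).

Split $[K]$ into $n\ge\alpha$ nonempty classes, and pick a class $J$ uniformly. In round $t$, draw a uniform set $A_t$ of $\alpha-1$ classes. Each class in $A_t$ forms a clique, and all other nodes form one more clique. Actions in the classes $A_t\setminus\{J\}$ have loss $1$, and the rest have loss $0$. Hence $L_\star=0$.

Call round $t$ a *test* if the class of $i_t$ lies in $A_t$. Consider a reference run in which every class in $A_t$ has loss $1$. It is independent of $J$, and it agrees with the real run until $J$ is tested.

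Since $A_t$ is independent of the past and of $i_t$, the number of tests in the reference run is binomial, with mean $T(\alpha-1)/n\ge n/2$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Given that there are at least $\lfloor n/2\rfloor$ tests, the first $\lfloor n/2\rfloor$ all miss $J$ with probability at least $1/2$. Each of them then costs $1$ in the real run. ∎

## Appendix B. Proofs for Section 4

Condition throughout on the adversary's seed. Let $\mathbb E_t$ condition on everything before the draw in Step 3 of round $t$. This includes $\ell_t$, $G_t$ and the current pair.

### B.1 Proof of Lemma 8

**Bounding Term (c).** Let $X=xO/(W+\gamma)$, where $x\in[0,1]$ and $O$ is Bernoulli with mean $W>0$. The inequality $e^v-1\le v/(1-v)$ for $v<1$ gives
$$\mathbb E[e^{\gamma X}]\le1+W\frac{\gamma x}{W+\gamma-\gamma x}\le e^{\gamma x}.$$
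Each $\hat\ell_{t,i}$ either equals $\ell'_{t,i}$ or is a sum of at most two such terms, whose values of $x$ sum to $\ell'_{t,i}$. Since $\gamma=2\eta$, Cauchy–Schwarz gives $\mathbb E_t[e^{\eta(\hat\ell_{t,i}-\ell'_{t,i})}]\le1$. Lemma 13(a) and a union bound over $i$ prove the claim with probability at least $1-\delta$.

**A one-round estimate.** In ordinary rounds, let $u_{t,i}=1/(W_{t,i}+\gamma)$. In special rounds, add $1/(W_{t,h}+\gamma)$ to this for $i\ne h$, and set $u_{t,h}=0$. Let $Q_t=\sum_ip_{t,i}u_{t,i}$.

By Lemma 12 with $\beta=2\gamma$, the terms $p_{t,i}/(W_{t,i}+\gamma)$ of nodes with self-loops sum to at most $4\alpha_t\log(1/\eta)+2$. Nodes without self-loops and with mass at most $1/2$ have $W_{t,i}\ge1/4$, so their terms sum to at most $4$. The added terms in a special round sum to at most $2$, because $W_{t,h}=(1-p_{t,h})/2$. Since $\log(1/\eta)>6$,
$$Q_t\le6\alpha_t\log(1/\eta).\tag{3}$$

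Except at the node $h$ of a special round, we have $\mathbb E_t[\hat\ell_{t,i}]\ge\ell'_{t,i}-\gamma u_{t,i}$ and $\mathbb E_t[\hat\ell_{t,i}^2]\le2u_{t,i}$. Use $e^{-v}\le1-v+v^2/2$ for $v\ge0$, and note that $2\gamma^2u_{t,i}\le4\gamma\le1$. This gives
$$\mathbb E_t\big[e^{\gamma(\ell'_{t,i}-\hat\ell_{t,i})}\big]\le e^{2\gamma^2u_{t,i}}\le1+16\eta^2u_{t,i}.\tag{4}$$
At the node $h$, all three expressions in (4) equal $1$.

**Bounding Term (b).** Within a block $b$ with distribution $p$, define
$$Y_t=\sum_ip_i\exp\Big(\gamma\sum_{r\in b,\ r\le t}(\ell'_{r,i}-\hat\ell_{r,i})\Big).$$
Let $Y_t^-$ be its value before round $t$, which is $1$ at the start of the block, and let $Y(b)$ be its final value. The estimators are nonnegative, so each exponential is at most $e^{2\gamma B}\le2$. By (4),
$$\mathbb E_t[1+Y_t]\le1+Y_t^-+32\eta^2Q_t\le(1+Y_t^-)e^{32\eta^2Q_t}.$$
Apply Lemma 13(a) to the variables $\log\frac{1+Y_t}{1+Y_t^-}-32\eta^2Q_t$. With probability at least $1-\delta$,
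$$\sum_b\log\frac{1+Y(b)}2\le32\eta^2\sum_tQ_t+\log\frac1\delta.\tag{5}$$

Let $L'$ and $\hat L$ be the sums of $\ell'_t$ and $\hat\ell_t$ over block $b$, and put $Z_b=\sum_ip_ie^{-\eta\hat L_i}$. By Cauchy–Schwarz,
$$Z_b\le\Big(\sum_ip_ie^{-2\eta L'_i}\Big)^{1/2}\sqrt{Y(b)}.$$
The shifts $z_t$ cancel in $L'_i-\langle p,L'\rangle$. This quantity therefore has absolute value at most $B$ and variance $V(b)$ under $p$. Using $e^v\le1+v+v^2$ for $v\le1$ and $\sqrt Y\le(1+Y)/2$, we get
$$\log Z_b\le-\eta\langle p,L'\rangle+2\eta^2V(b)+\log\frac{1+Y(b)}2.\tag{6}$$

By Step 1, the products of the $Z_b$ telescope separately over the odd blocks and the even blocks. Hence, for every $i$,
$$\sum_b\log Z_b\ge-2\log K-\eta\sum_t\hat\ell_{t,i}.$$
Combining this with (3), (5) and (6) proves the bound on Term (b). ∎

### B.2 Proof of Lemma 9

Step 3 and the unbiasedness of $\hat\Delta_t$ show that
$$\nu_t=\ell_{t,i_t}+x_t\hat\Delta_t-\tfrac12\langle p_t,\ell_t\rangle-\tfrac14(\ell_{t,a}+\ell_{t,a'})$$
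satisfies $\mathbb E_t[\nu_t]=0$ and $|\nu_t|\le2$. By Lemma 13(b), $\sum_t\nu_t\le\sqrt{8T\iota}$ with probability at least $1-\delta$.

Fix a segment $s$ with distribution $p$, and define
$$\bar L_i=\sum_{t\in s}(\ell_{t,i}-\langle p,\ell_t\rangle),\qquad M=\sum_{t\in s}\hat\Delta_t,\qquad X_s=\frac{\bar L_a+\bar L_{a'}}4-\frac\lambda2M^2.$$
The stake update gives $\sum_{t\in s}x_t\hat\Delta_t=\frac\lambda2(M^2-\sum_{t\in s}\hat\Delta_t^2)$. Since $\hat\Delta_t^2\le64$,
$$\sum_{t\in s}(\ell_{t,i_t}-\langle p,\ell_t\rangle)\le\sum_{t\in s}\nu_t+X_s+32\lambda|s|.\tag{7}$$

Let $\mathbb E^s$ condition on everything before the pair of segment $s$ is drawn. Because the adversary has lag $H$, all losses in the segment are already determined. This is the only place where the lag is used. It follows that $\mathbb E^s[M\mid a,a']=\bar L_{a'}-\bar L_a$, and therefore
$$\mathbb E^s[M^2]\ge2V(s),\qquad\mathbb E^s[X_s]=-\tfrac\lambda2\mathbb E^s[M^2].$$
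Since $|\lambda M|\le1/8$, we also have
$$\mathbb E^s[X_s^2]\le\frac{V(s)}4+\frac{\lambda^2}2\mathbb E^s[M^4]\le\Big(\frac18+\frac1{128}\Big)\mathbb E^s[M^2]\le\frac14\mathbb E^s[M^2].$$
Moreover $\lambda X_s\le\lambda H/2\le1$, so $e^v\le1+v+v^2$ yields
$$\mathbb E^s[e^{\lambda X_s}]\le1-\frac{\lambda^2}4\mathbb E^s[M^2]\le e^{-\lambda^2V(s)/2}.$$
By Lemma 13(a), $\sum_sX_s\le\iota/\lambda-\frac\lambda2\sum_sV(s)$ with probability at least $1-\delta$. Summing (7) over the segments completes the proof. ∎

### B.3 Proof of Corollary 11

In epoch $k=0,1,\dots$, run a new copy of Algorithm 1 with
$$H_k=\lceil D/2^k\rceil,\qquad\eta_k=\min\Big\{\frac1{512D},\sqrt{\frac{\iota}{2^kT}}\Big\}.$$
This copy has $m\le2^k$. Let $C_n=\sum_t\ell_{t,i_t}-\min_i\sum_t\hat\ell_{t,i}$, with both sums over the first $n$ rounds of the epoch. The learner sees her own losses, so she can compute $C_n$ when the epoch's $n$-th graph arrives. She ends the epoch as soon as a computed value exceeds $404\iota/\eta_k$.

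Condition on the start of each epoch, and regard its copy as running without a restart. Apply Lemma 8 to each prefix with confidence parameter $\delta/(4T^2)$. When $H_k\le H$, apply Lemma 9 as well. All these conclusions hold together with probability at least $1-\delta$.

Every epoch extends at most $D$ rounds past a prefix with $C_n\le404\iota/\eta_k$. Here $\ell'_t=\ell_t$, so the bound on Term (c) shows that the epoch's regret is at most $405\iota/\eta_k+D$.

Let $k^*$ be the least $k\geq0$ with $2^k\ge\max\{D/H,\frac{\log T}T\sum_t\alpha_t\}$. Then $H_{k^*}\le H$. The quantity $C_n$ is Term (a) plus the largest Term (b), so in epoch $k^*$ it is at most the right side of (1). If $\eta_{k^*}\ge1/T$, this is at most $404\iota/\eta_{k^*}$. Otherwise, the threshold exceeds $T\ge C_n$. Thus no epoch after $k^*$ begins.

The threshold also exceeds $T$ once $2^k\ge T$, so there are $O(\log T)$ epochs. Summing their regrets proves the claim. ∎

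## Appendix C. Auxiliary Lemmas

The first lemma is a version of Lemma 1 of Kocák et al. (2014) with no dependence on $K$.

**Lemma 12.** *Let $G$ have independence number $\alpha$, and let $S$ be its set of nodes with self-loops. For a distribution $p$, let $P_i=\sum_{j\in N^{\rm in}(i)}p_j$. Then, for every $\beta>0$,*
$$\sum_{i\in S}\frac{p_i}{P_i+\beta}\le2\alpha\log(1+1/\beta)+1.$$

*Proof.* The theorem of Motzkin and Straus (1965), applied to the complement graph, states that nonnegative weights $q_i$ on an undirected graph with independence number at most $\alpha$ satisfy
$$\sum_iq_i^2+2\sum_{i<j\text{ adjacent}}q_iq_j\ge\frac{(\sum_iq_i)^2}\alpha.$$
Apply it to $p$ on $U_v=\{i\in S:P_i\le v\}$, ignoring directions. We obtain $v\,p(U_v)\ge\sum_{i\in U_v}p_iP_i\ge p(U_v)^2/(2\alpha)$, so $p(U_v)\le\min\{1,2\alpha v\}$. Hence
$$\sum_{i\in S}\frac{p_i}{P_i+\beta}=\int_0^\infty\frac{p(U_v)}{(v+\beta)^2}\,dv\le\int_0^1\frac{2\alpha}{v+\beta}\,dv+\int_1^\infty\frac{dv}{v^2},$$
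which equals the stated bound. ∎

**Lemma 13.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal H_k)$.*

*(a) If $\mathbb E[e^{X_k}\mid\mathcal H_{k-1}]\le1$ for all $k$, then $\sum_kX_k\le\log(1/\delta)$ with probability at least $1-\delta$.*

*(b) If $\mathbb E[X_k\mid\mathcal H_{k-1}]=0$ and $|X_k|\le2$ for all $k$, then $\sum_kX_k\le\sqrt{8n\log(1/\delta)}$ with probability at least $1-\delta$.*

*Proof.* Part (a) is Markov's inequality applied to $e^{\sum_kX_k}$, whose mean is at most $1$. Part (b) is the Azuma–Hoeffding inequality. ∎
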